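# The Polynomial-Time Rate for Learning Sparse Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much of the statistical accuracy of sparse deep learning is available in polynomial time. Suppose the regression function is a ReLU network with $L$ layers and $s$ nonzero parameters on a cube of fixed dimension $p$. Spike-and-slab variational inference then has squared error of order $s/n$ up to logarithms, but it searches over all sparse structures. We construct an estimator that runs in time $n^{O(p^2)}$, knows neither $L$ nor $s$, and has squared error $s^{\kappa}/n^{1-o(1)}$, where
$$\kappa=p\lfloor (L-1)/2\rfloor+1\{L\text{ even}\}.$$
In particular, networks with one hidden layer can be learned at nearly the parametric rate, with no separation or genericity condition on the neurons. Under the learning with errors assumption, no polynomial-time estimator has a smaller exponent when $L$ is even or $p=1$. For every $L$ and $p$, the same lower bound holds unconditionally for low-degree polynomial estimators. Under the same assumption, no prior, variational family or relaxation makes the rate $s/n$ computable with three or more hidden layers, even for a scalar input.

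## 1 Introduction

Sparsity is one of the main explanations that statistical theory offers for the success of Deep Neural Networks (DNNs). A ReLU network of bounded depth with $s$ active connections can be estimated almost as accurately as a linear model with $s$ coefficients, although it may have far more than $s$ linear pieces [3]. Bayesian procedures share this property when the connections carry a spike-and-slab prior [4].

Variational inference was brought into this theory to lower the cost of computation [1, 5]. Bai, Song and Cheng [1] showed that a penalized evidence lower bound adapts to unknown width and sparsity. In the teacher-student framework, where the truth is itself a sparse network, their squared error is $s/n$ up to logarithmic factors. They also noted that exact optimization of their criterion is intractable, and left the design of computable priors for later work.

In this paper, we ask which rate any computable method can reach in that framework. For fixed input dimension $p$ and depth $L$, the answer has the form $s^{\kappa}/n$. The table lists the relevant exponents of $s$.

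| Hidden layers $L-1$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Unlimited computation | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| Exponent $\kappa$ | $1$ | $p$ | $p+1$ | $2p$ | $2p+1$ | $3p$ |
| Number of linear regions | $p$ | $p$ | $2p$ | $2p$ | $3p$ | $3p$ |

Our first result is an adaptive polynomial-time estimator that attains $\kappa$ and satisfies an oracle inequality for every bounded regression function. It rests on two facts. Two consecutive sparse layers create no more regions, in order of magnitude, than one layer can. Also, the last hidden layer can be learned at a cost proportional to its number of neurons, however many regions it creates.

Our second result shows that $\kappa$ is optimal. We build teachers with $s$ connections whose data look, to an efficient observer, as if they came from a model with $s^{\kappa-\varepsilon}$ independent parameters. For even $L$, and for all $L$ when $p=1$, this applies to every polynomial-time estimator under the learning with errors (LWE) assumption. For odd $L$ and $p\ge2$, LWE gives us only the exponent $\kappa-p+1$. In that case we prove the full exponent for low-degree polynomial estimators.

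### 1.1 Related work

Adaptive rates for variational deep learning have been extended in [2, 6, 7]. These results concern optimizers of the variational criterion and give no polynomial bound on the time needed to find them. Exact training of one hidden layer is possible in time exponential in the width [8], and is NP-hard already in dimension two [9]. The algorithm of [10] for deep networks is also exponential in the size of the network. Suboptimality of the neural tangent kernel for deep targets is shown in [14].

The closest lower bounds are those of Daniely and Vardi [11] and of Chen, Gollakota, Klivans and Meka [12]. They rule out efficient learning when the input dimension grows. In fixed dimension and depth, polynomially many samples suffice, so the problem is to find the exponent. A reduction that spends even one extra layer then loses sharpness.

Several of our tools are borrowed.

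- The sparsity of hyperplane singularities in ridgelet frames, and estimation by ridgelet thresholding, are due to Candès [15, 16]. We prove the version we need.
- Our aggregation step is the specialists method of [17], applied to piecewise regression on rectangles in [18] and to overlapping groups in [25].
- Reading digits with ReLU layers is a form of the folding in [19]. Switching a network off where its digits are unreliable follows [11, 12].
- The hybrid argument for products of small matrices is that of Banerjee, Peikert and Rosen [22]. Periodic functions were used to carry lattice hardness into regression in [13].

To our knowledge, the count of regions by connections, the resulting oracle inequality, and the teachers that lose no layer are new.

### 1.2 Notations

Let $X$ be uniform on $[-1,1]^p$. For a set $E$ we write $|E|=P(X\in E)$ and $\|f\|_E^2=\mathbb E[f(X)^21\{X\in E\}]$, and we drop the subscript when $E$ is the whole cube. Put $[m]=\{0,\dots,m-1\}$. The constants $c,C>0$ may change from line to line and never depend on $n$, $s$ or the teacher. Throughout, $n$ is sufficiently large.

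## 2 Nonparametric Regression Via Sparse Deep Learning

We observe independent pairs
$$Y_i=f_0(X_i)+\sigma_0Z_i,\qquad X_i\sim\mathcal U([-1,1]^p),\quad Z_i\sim N(0,1),\quad i=1,\dots,n,$$
with $Z_i$ independent of $X_i$ and $\|f_0\|_\infty\le1$. The dimension $p$ and the known noise level $\sigma_0>0$ are fixed.

### 2.1 Deep neural networks

With $\sigma(t)=\max(t,0)$, a network of depth $L\ge2$ is given by
$$u_0=x,\qquad u_l=\sigma(W_lu_{l-1}+b_l)\quad(1\le l<L),\qquad f=W_Lu_{L-1}+b_L .$$
Let $\mathcal F(L,s,B)$ contain the networks of any width that have at most $s$ nonzero parameters, each at most $B$ in absolute value. Neurons with no outgoing connection can be deleted, so we assume there are at most $s$ hidden neurons. The class of teachers is
$$\mathcal T(L,s,B)=\{f\in\mathcal F(L,s,B):\|f\|_\infty\le1\}.$$
We write
$$J=\lfloor (L-1)/2\rfloor,\qquad \kappa=\kappa(p,L)=pJ+1\{L\text{ even}\}.$$

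### 2.2 Efficient estimators

An estimator is *efficient* if $\widehat f(x)$ is computed by a randomized Boolean circuit of size $n^{O(1)}$ from polynomially many bits of $x$ and of the data. This includes every polynomial-time algorithm. The output need not be a network.

An estimator has *degree at most $D$* if $\widehat f(x)$ is a polynomial of total degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may be arbitrary measurable functions of $x,X_1,\dots,X_n$. Such estimators are a standard proxy for efficient ones [23].

## 3 Polynomial-Time Inference

The estimator fits a local model on each of polynomially many windows, and then combines the fits by a tempered Bayesian update.

**Windows.** A window is a set $E=\Gamma_E([-1,1]^p)$, where $\Gamma_E$ is an invertible affine map. Put $2E=\Gamma_E([-2,2]^p)$, and similarly for other dilations. Let $\mathcal E_n$ contain the windows with $2E\subset[-1,1]^p$ for which $\Gamma_E$ has coefficients in $n^{-4}\mathbb Z$. There are $n^{O(p^2)}$ of them.

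**A ridgelet frame.** Fix a smooth dyadic partition of unity
$$\omega_0(\xi)^2+\sum_{M=1,2,4,\dots}\ \sum_{j=1}^p\omega_j(\xi/M)^2=1,\qquad \xi\in\mathbb R^p,$$
where every $\omega_j$ is supported in $[-2,2]^p$, and $\omega_j(\xi)=0$ for $j\ge1$ and $|\xi_j|<1/(4\sqrt p)$. Fix a smooth $\rho$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\rho(t-k)^2=1$. For $\tau=(M,j,k)$, where $k=(k_{j'})_{j'\ne j}\in\mathbb Z^{p-1}$ and $|k|_\infty\le9\sqrt p\,M$, set
$$m_\tau(\xi)=\omega_j(\xi/M)\prod_{j'\ne j}\rho(M\xi_{j'}/\xi_j-k_{j'}).$$
Define a matrix $A_\tau$ by $(A_\tau u)_j=Mu_j$ and $(A_\tau u)_{j'}=k_{j'}u_j+u_{j'}$. Add an index $\tau=0$ with $m_0=\omega_0$, $A_0=I$ and $M=1$. For $\lambda=(\tau,l)$ with $l\in\mathbb Z^p$, let
$$\psi_\lambda(x)=(2\pi)^{-p}M^{1/2}\int m_\tau(A_\tau u)\,e^{\mathrm iu\cdot(A_\tau^Tx-l)}\,du .$$
Let $\Lambda_n$ be the set of indices with $M\le n$ and $|l|_\infty\le n^2$.

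**Local fits.** Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals 1 on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. For $E\in\mathcal E_n$ and $\lambda\in\Lambda_n$, use the first half of the sample to form the variables
$$2^p|E|^{-1}\,Y_i\,(\chi\overline{\psi_\lambda})(\Gamma_E^{-1}X_i).\tag{1}$$
Split them into $\lceil C_0\log n\rceil$ blocks of nearly equal size. Let $\widehat c_\lambda$ be the median of the block means, taken separately for real and imaginary parts. With $t_E=C_1\sqrt{\log n/(n|E|)}$, define $\widehat g_E(x)$ as the real part of
$$\sum_{\lambda\in\Lambda_n}\widehat c_\lambda\,1\{|\widehat c_\lambda|>2t_E\}\,\psi_\lambda(\Gamma_E^{-1}x),$$
clipped to $[-1,1]$. Here $C_0$ and $C_1$ are large constants that depend only on $p$ and $\sigma_0$.

**Aggregation.** Relabel the second half of the sample as $i=1,\dots,T$. Let $\eta_0=1/(16+2\sigma_0^2)$, start from $\pi_{E,1}=1$, and put
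$$f_i(x)=\frac{\sum_{E\ni x}\pi_{E,i}\,\widehat g_E(x)}{\sum_{E\ni x}\pi_{E,i}},$$
$$\pi_{E,i+1}=\pi_{E,i}\exp\Big(\eta_01\{X_i\in E\}\big[(Y_i-f_i(X_i))^2-(Y_i-\widehat g_E(X_i))^2\big]\Big).$$
We set $f_i(x)=0$ if no window contains $x$. The final estimator is $\widehat f_n=T^{-1}\sum_{i\le T}f_i$.

The procedure takes time $n^{O(p^2)}$; rounding is discussed in Appendix A.4. It does not use the depth, width, sparsity or weight bound of the teacher.

## 4 Risk Asymptotics

Our first lemma bounds the geometric complexity of a sparse network. Counting hyperplane arrangements layer by layer would give a factor $s^p$ for each layer. Sparsity reduces this to one such factor for every two layers.

**Lemma 4.1.** *Let $f\in\mathcal F(L,s,B)$ and $2j\le L-1$. The cube is the union of at most $Cs^{pj}$ simplices with disjoint interiors, on each of which $u_{2j}$ is affine. The constant depends only on $p$ and $j$.*

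On the simplices obtained with $j=J$, the network is affine if $L$ is odd and has one hidden layer if $L$ is even. The next lemma shows that the local fit pays only for the number of neurons in that layer.

**Lemma 4.2.** *Fix $b\ge0$ and $\varepsilon>0$, and let $E\in\mathcal E_n$. Suppose that $h=\sum_{i=1}^k\pm\sigma(\ell_i)$ on $2E$, where $k\ge1$ and each $\ell_i$ is affine and bounded by $n^b$ on $2E$. Then*
$$\mathbb E\|\widehat g_E-f_0\|_E^2\le C\big(\|h-f_0\|_{2E}^2+kn^{\varepsilon-1}\big).$$

The simplices are unknown. The third lemma removes the need to find them, because the aggregate competes with every local fit on its own window.

**Lemma 4.3.** *For every $E\in\mathcal E_n$,*
$$\mathbb E\|\widehat f_n-f_0\|_E^2\le\mathbb E\|\widehat g_E-f_0\|_E^2+C\frac{\log n}{n}.$$

All but a negligible part of a simplex is covered by $O(\log^pn)$ windows whose doubles stay inside it. The three lemmas then give the following theorem.

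**Theorem 4.1.** *For every $L\ge2$, $b\ge0$ and $\varepsilon>0$ there is a constant $C$ such that, for all $f_0$ with $\|f_0\|_\infty\le1$,*
$$\mathbb E\|\widehat f_n-f_0\|^2\le Cn^{\varepsilon}\inf_{s\ge1}\Big\{\frac{s^{\kappa(p,L)}}{n}+\inf_{f\in\mathcal F(L,s,n^b)}\|f-f_0\|^2\Big\}.$$

The two terms are an estimation error and an approximation error, as in Theorem 5.1 of [1]. For $L=2$, the bound reproduces that trade-off in polynomial time, up to the factor $n^\varepsilon$. For deeper networks, $s$ is replaced by $s^\kappa$.

## 5 Computational Lower Bounds

We now show that this replacement is necessary. The following condition is LWE with polynomial modulus, in its normal form.

**Condition 5.1.** *For every $c_0>0$ there are integers $q=q(K)$ with $K^{c_0}\le q\le K^{O(1)}$, and distributions $\mathcal D_K$ on $\{-K,\dots,K\}$, with the following property. For every $N=K^{O(1)}$, circuits of size $K^{O(1)}$ distinguish*
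$$(A,\ AS+e\bmod q)\qquad\text{from}\qquad(A,\ u)$$
*only with advantage $K^{-\omega(1)}$. Here $A\in\mathbb Z_q^{N\times K}$ and $u\in\mathbb Z_q^N$ are uniform, $S\sim\mathcal D_K^{K}$ and $e\sim\mathcal D_K^N$, all independently.*

The usual choice is a prime $q$ and a truncated discrete Gaussian of width $O(\sqrt K)$. By [20, 21], this version of LWE follows from the worst-case quantum hardness of approximating standard lattice problems within every polynomial factor.

**Theorem 5.1.** *Assume Condition 5.1, and let $L$ be even. For all $a,\varepsilon>0$ there are $b\ge0$ and $c>0$ such that, with $s=\lfloor n^a\rfloor$, every efficient estimator satisfies*
$$\sup_{f_0\in\mathcal T(L,s,n^b)}\mathbb E\|\widehat f-f_0\|^2\ge c\min\Big\{1,\frac{s^{\kappa(p,L)-\varepsilon}}{n}\Big\}$$
*for all large $n$. One can take $b=0$ when $a\le a_0(p,L,\varepsilon)$, for some $a_0>0$. For odd $L$, the same holds with the exponent $\kappa(p,L-1)=\kappa(p,L)-p+1$.*

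The teacher uses its first $2J-1$ layers to read $pJ$ digits of the input in a base $m\approx s$. These digits define $m^{pJ}$ cells. The last hidden layer divides each cell into $m$ slots and draws a comb in each slot, shifted by a phase. The $m^{pJ+1}$ phases, taken modulo one, are close to pseudorandom.

The difficulty is that no layer is left to reduce a phase modulo one, and a finite comb that moves rigidly reveals its whole shift. We therefore let the teeth move while their heights follow a fixed envelope. Positive homogeneity of the ReLU allows one layer to set both the positions and the heights.

The next theorem needs no assumption and covers every depth.

**Theorem 5.2.** *For all $L\ge2$ and $a,\varepsilon>0$ there are $b\ge0$ and $c,c'>0$ such that, with $s=\lfloor n^a\rfloor$, every estimator of degree at most $s^{c'}$ satisfies*
$$\sup_{f_0\in\mathcal T(L,s,n^b)}\mathbb E\|\widehat f-f_0\|^2\ge c\,s^{-\varepsilon}\min\Big\{1,\frac{s^{\kappa(p,L)}}{n}\Big\}$$
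*for all large $n$. Again $b=0$ suffices when $a\le a_0(p,L,\varepsilon)$.*

## 6 Applications

We apply these results to the two types of regression function treated in [1].

### 6.1 Hölder smooth function

For smooth functions, our estimator attains the minimax exponent without knowing the smoothness.

**Corollary 6.1.** *Let $f_0$ lie in a fixed ball of $\alpha$-Hölder functions, with $\alpha>0$ and $\|f_0\|_\infty\le1$. For every $\varepsilon>0$,*
$$\mathbb E\|\widehat f_n-f_0\|^2\le Cn^{-2\alpha/(2\alpha+p)+\varepsilon}.$$

### 6.2 Teacher-student framework

Let $\kappa^*(p,L)$ be the infimum of the numbers $k$ with the following property: for all $a>0$ and $b\ge0$, some efficient estimator has risk $O(s^k/n)$ uniformly over $\mathcal T(L,s,n^b)$, where $s=\lfloor n^a\rfloor$.

**Corollary 6.2.** *We always have $\kappa^*\le\kappa$. Under Condition 5.1, $\kappa^*=\kappa$ if $L$ is even or $p=1$, and $\kappa^*\ge\kappa-p+1$ otherwise. The same conclusions hold if only $b=0$ is allowed in the definition of $\kappa^*$.*

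The lower bound also applies to variational posteriors under the Hellinger loss of [1],
$$d^2(P_f,P_0)=\mathbb E_X\big[1-\exp\{-(f(X)-f_0(X))^2/(8\sigma_0^2)\}\big].$$

**Corollary 6.3.** *Assume Condition 5.1. Let $L\ge4$, $\kappa'=\kappa(p,2\lfloor L/2\rfloor)$, $\varepsilon>0$, and $s=\lfloor n^a\rfloor$ with $a>0$ sufficiently small. Let $\widehat q$ be any data-dependent distribution on networks from which a draw can be computed and evaluated in polynomial time. Then there are teachers in $\mathcal T(L,s,1)$ for which*
$$\int d^2(P_f,P_0)\,\widehat q(df)\ge c\,\frac{s^{\kappa'-\varepsilon}}{n}$$
*with probability bounded away from zero.*

Since $\kappa'\ge p+1\ge2$, this is polynomially worse than the rate in Corollary 6.4 of [1]. The prior, the variational family and the size of the student are all unrestricted.

## 7 Summary

We have given an adaptive polynomial-time estimator for sparse ReLU teachers in fixed dimension, with matching lower bounds. With one hidden layer, the statistical exponent is attainable. Under LWE, each further pair of layers multiplies the best attainable risk by $s^{p+o(1)}$.

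Two questions remain. For odd $L$ and $p\ge2$, the full lower bound is proved only for low-degree estimators, and a reduction from a standard assumption is still missing. Also, the running time $n^{O(p^2)}$ is far from practical.

## Appendix A: Technical Details

### A.1 Proof of Lemma 4.1

The cube splits into $p!$ simplices. By induction, it suffices to take a simplex $\Delta$ on which one layer is affine, and to split it into $Cs^p$ simplices on which the next two layers are affine. On $\Delta$, the preactivations of these two layers are affine functions $\ell_i$ and functions
$$g_k=\sum_{i\in I_k}w_{ki}\sigma(\ell_i)+b_k,\qquad \sum_k\#I_k\le s.$$
Call the $\ell_i$ and the $p+1$ affine functions defining $\Delta$ *flat items*, each of weight 1. Call $g_k$ a *bent item* of weight $1+\#I_k$. The total weight is at most $3s+p+1$.

*General position.* For a set $I$ of indices, put $g_k^I=\sum_{i\in I_k\cap I}w_{ki}\ell_i+b_k$. We first assume the following.

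(G) For each $I$, any collection of flat items and functions $g_k^I$ with a common zero in $\Delta$ has linearly independent gradients.

This holds for almost all biases of the two layers. Indeed, the gradients do not depend on the biases, and the constant terms of $(\ell_i,g_k^I)$ are an invertible triangular affine function of them. If a collection has a common zero, a relation among its gradients forces the same relation among its constant terms. The relation cannot involve only facets of $\Delta$, so it holds only on a null set of biases. There are finitely many collections.

*Counting vertices.* We claim that $p$ distinct items of weights $d_1,\dots,d_p$ have at most $Cd_1\cdots d_p$ common zeros in $\Delta$. We use induction on the number of bent items. If there are none, (G) allows at most one zero.

Otherwise, let the first item be a bent item of largest weight. Let $\mathcal H$ consist of the facet functions of $\Delta$ and all $\ell_i$ that feed one of the chosen bent items. Then $\#\mathcal H\le(2p+1)d_1$. The zero sets of $\mathcal H$ cut $\Delta$ into closed convex cells on which the chosen items are affine. By (G), each cell contains at most one common zero.

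Suppose a cell contains one. Within that cell, the last $p-1$ items vanish on the intersection of the cell with a line. At an endpoint $y$ of this segment, some $\ell\in\mathcal H$ vanishes that is not constant on the line. Thus $\ell$ differs from the last $p-1$ items, and $y$ is a common zero of $p$ distinct items with one fewer bent item. By induction there are at most $\#\mathcal H\cdot Cd_2\cdots d_p$ such points $y$. By (G), each lies in at most $2^p$ cells. This proves the claim.

Summing over all choices of items shows that at most $Cs^p$ points are common zeros of $p$ items.

*Triangulation.* Fixing the signs of all $\ell_i$ and $g_k$ defines a polytope in $\Delta$ on which both layers are affine. The full-dimensional polytopes cover $\Delta$, have disjoint interiors, and are simple by (G). Each vertex is one of the points just counted and belongs to at most $2^p$ polytopes. The barycentric subdivision of a simple polytope with $V$ vertices has $p!\,V$ simplices. This gives $Cs^p$ simplices in total.

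For arbitrary biases, take a convergent sequence of biases satisfying (G). Pass to a subsequence along which the number of simplices is constant and their vertices converge. The nondegenerate limits cover $\Delta$. Their volumes add up to that of $\Delta$, so their interiors are disjoint. Both layers are affine on each limit, by uniform convergence. ∎

### A.2 Proof of Lemma 4.2

**Lemma A.1.** *The functions $\psi_\lambda$ form a Parseval frame of $L_2(\mathbb R^p)$, and for every $N$,*
$$|\psi_{\tau,l}(x)|\le C_NM^{1/2}(1+|A_\tau^Tx-l|)^{-N}.\tag{2}$$
*If $g(x)=\chi(x)\sigma(w\cdot x-b)$ with $|w|=1$ and $|b|\le3\sqrt p$, then $\sum_\lambda|\langle g,\psi_\lambda\rangle|^q\le C_q$ for every $q>0$.*

*Proof.* Put $\mu_\tau(u)=m_\tau(A_\tau u)$. For $\tau\neq0$ this equals $\omega_j(A_\tau u/M)\prod_{j'\ne j}\rho(u_{j'}/u_j)$. Hence $\mu_\tau$ is supported in $[-2,2]^p$, and its derivatives of each order are bounded uniformly in $\tau$. Integration by parts gives (2).

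Write $\widetilde g(\xi)=\int g(x)e^{-\mathrm i\xi\cdot x}dx$. For any $g\in L_2$,
$$\langle g,\psi_{\tau,l}\rangle=(2\pi)^{-p}M^{1/2}\int\mu_\tau(u)\,\widetilde g(A_\tau u)\,e^{\mathrm iu\cdot l}\,du.\tag{3}$$
Since $\det A_\tau=M$, Parseval's identity on $[-\pi,\pi]^p$ gives
$$\sum_l|\langle g,\psi_{\tau,l}\rangle|^2=(2\pi)^{-p}\int m_\tau^2|\widetilde g|^2 .$$
The frame property follows from $\sum_\tau m_\tau^2=1$.

Now let $g$ be as in the statement, and write $\xi=tw+\zeta$ with $\zeta\perp w$. Then $\widetilde g(\xi)=e^{-\mathrm ibt}G(t,\zeta)$, where
$$G(t,\zeta)=\int_0^\infty re^{-\mathrm irt}\int_{w^\perp}\chi((b+r)w+y)\,e^{-\mathrm i\zeta\cdot y}\,dy\,dr .$$
After $i$ derivatives in $t$, the integrand contains $r^{i+1}$. We can therefore integrate by parts $i+1$ times in $r$ without boundary terms, and any number of times in $y$. Using $1+|\xi|\le(1+|t|)(1+|\zeta|)$, we obtain for all $i,\beta,N$
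$$|\partial_t^i\partial_\zeta^\beta G|\le C(1+|\xi|)^{-i-1}(1+|\zeta|)^{-N}.\tag{4}$$

For $\tau\ne0$, let $v$ be the $j$th column of $A_\tau$, and put $d_\tau=1+\operatorname{dist}(v,\mathbb Rw)$. On the support of $\mu_\tau$ we have $\xi=u_jv+O(1)$ and $|u_j|\ge c$. Hence $|\xi|\ge cM$ and $1+|\zeta|\ge cd_\tau$ there.

Each derivative in $u$ is a combination of $\partial_t$, with coefficient $O(M)$, and of $\partial_\zeta$, with coefficients $O(d_\tau)$. By (4), every $u$-derivative of $G$ is $O(M^{-1}d_\tau^{-N})$. Integrating by parts in (3) yields
$$|\langle g,\psi_{\tau,l}\rangle|\le C_NM^{-1/2}d_\tau^{-N}(1+|l-bA_\tau^Tw|)^{-N}.\tag{5}$$
The same bound holds for $\tau=0$ with $d_0=1$.

For given $M$ and $j$, at most $CR^{p-1}$ indices have $d_\tau\le R$. This is immediate if $R\ge M/2$. If $R<M/2$ and such an index exists, then $v_j=M$ and $|v|\le CM$ force $|w_j|\ge c$. Any two such vectors $v$ have the same $j$th coordinate, so they are within $CR$ of each other.

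Finally, choose $N$ with $Nq>p$, and sum the $q$th power of (5) over $l$, $k$, $j$ and dyadic $M$. ∎

**Proof of Lemma 4.2.** Let $c_\lambda=\langle\chi\cdot(f_0\circ\Gamma_E),\psi_\lambda\rangle$. The Jacobian of $\Gamma_E$ is $|E|$, and elements of a Parseval frame have norm at most 1. Hence the variables (1) have mean $c_\lambda$ and second moment at most $2^p(1+\sigma_0^2)/|E|$.

Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound. With probability at least $1-n^{-2}$, we get $|\widehat c_\lambda-c_\lambda|\le t_E$ for all $\lambda\in\Lambda_n$. On this event, each thresholded coefficient has error at most $3\min(|c_\lambda|,t_E)$.

For $\lambda\notin\Lambda_n$, (2) gives
$$|c_\lambda|\le\int_{[-2,2]^p}|\psi_\lambda|\le Cn^{-1/2}\le t_E .$$
Here we use $\int|\psi_\lambda|\le CM^{-1/2}$ when $M>n$, and $|A_\tau^Tx|\le Cn$ otherwise. Synthesis in a Parseval frame is a contraction, and clipping does not increase the error. Therefore
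$$\mathbb E\|\widehat g_E-f_0\|_E^2\le9|E|\sum_\lambda\min(|c_\lambda|^2,t_E^2)+4n^{-2}.\tag{6}$$

Write $c_\lambda=c'_\lambda+c''_\lambda$, where the $c'_\lambda$ are the coefficients of $\chi\cdot(h\circ\Gamma_E)$. Then $\sum|c''_\lambda|^2\le2^p|E|^{-1}\|h-f_0\|_{2E}^2$.

Each $\chi\cdot\sigma(\ell_i\circ\Gamma_E)$ is a combination of at most two functions from Lemma A.1, with coefficients $O(n^b)$. One function suffices if the kink meets $[-2,2]^p$. Otherwise the neuron is affine there, and we use the offsets $-2\sqrt p$ and $-3\sqrt p$. Thus $\sum|c'_\lambda|^q\le Ckn^{bq}$ for $0<q\le1$.

Now substitute
$$\min(|c_\lambda|^2,t_E^2)\le2t_E^{2-q}|c'_\lambda|^q+2|c''_\lambda|^2$$
into (6). Since $t_E\ge n^{-1/2}$, the first term contributes at most $Ckn^{(b+1/2)q-1}\log n$. Taking $q$ small completes the proof. ∎

### A.3 Proof of Lemma 4.3

Condition on the first half of the sample, on the past, and on $X_i$. For $E\ni X_i$, put
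$$d_E=\widehat g_E(X_i)-f_i(X_i),\qquad v_E=2\eta_0d_E\,(f_0-f_i)(X_i).$$
Then $|v_E|\le1/2$ and $v_E^2\le16\eta_0^2d_E^2$. Integrating over $Z_i$ gives
$$\mathbb E\frac{\pi_{E,i+1}}{\pi_{E,i}}=\exp\{v_E-(\eta_0-2\eta_0^2\sigma_0^2)d_E^2\}\le e^{v_E-v_E^2}\le1+v_E .$$
By the definition of $f_i$, we have $\sum_{E\ni X_i}\pi_{E,i}v_E=0$. Hence the total weight is a supermartingale, and $\mathbb E\pi_{E,T+1}\le\#\mathcal E_n$ for each $E$. By Jensen's inequality,
$$\eta_0\sum_{i=1}^T\mathbb E\big[\|f_i-f_0\|_E^2-\|\widehat g_E-f_0\|_E^2\big]=\mathbb E\log\pi_{E,T+1}\le\log\#\mathcal E_n .$$
Divide by $\eta_0T$ and use the convexity of the squared norm. ∎

### A.4 Proof of Theorem 4.1

*Covering a simplex.* Let $\Delta$ be a simplex in the cube with $|\Delta|\ge n^{-2}$. Outside a fraction $C/n$ of $\Delta$, all barycentric coordinates $y_0,\dots,y_p$ are at least $1/n$. Consider such a point, and suppose that $y_0$ is its largest coordinate.

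Put $c_1=1/(4p+4)$, and round $y_1,\dots,y_p$ down to integer powers $t_1,\dots,t_p$ of $1+c_1$. The parallelotope
$$Q=\{y':|y'_i-t_i|\le c_1t_i,\ 1\le i\le p\}$$
contains the point. Also $4Q\subset\Delta$, since $4c_1<1$ and $(1+4c_1)p/(p+1)<1$. Only $O(\log^pn)$ different sets $Q$ arise.

Since $|\Delta|\ge n^{-2}$ and $t_i\ge c/n$, the affine map defining $Q$ has smallest singular value at least $cn^{-3}$. Round the coefficients of the map defining $\frac32Q$ to $n^{-4}\mathbb Z$. In the coordinates of $Q$, this is a perturbation of size $O(1/n)$. We obtain $E\in\mathcal E_n$ with $Q\subset E$ and $2E\subset4Q\subset\Delta$.

*The risk bound.* Fix $f\in\mathcal F(L,s,n^b)$. The loss is at most 4, so we may assume $s^\kappa\le n$. Apply Lemma 4.1 with $j=J$, and cover each simplex of probability at least $n^{-2}$ as above. This uses $O(s^{pJ}\log^pn)$ windows and leaves an uncovered set of probability $O(1/n)$. Almost every point lies in $O(\log^pn)$ of the doubled windows.

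On each doubled window, $f$ has the form required in Lemma 4.2, with $n^{(b+1)L}$ in place of $n^b$. We can take $k=2$ for odd $L$, and $k\le s+1$ for even $L$. Summing Lemmas 4.2 and 4.3 over the windows gives
$$\mathbb E\|\widehat f_n-f_0\|^2\le C\log^pn\,\big(\|f-f_0\|^2+s^\kappa n^{\varepsilon/2-1}\big),$$
which proves the theorem.

*Rounding.* With the usual explicit bump functions, Riemann sums evaluate the $\psi_\lambda$ to accuracy $n^{-O(p)}$ in time $n^{O(p^2)}$. Errors of size $1/n$ in the coefficients and local fits are absorbed in $t_E$ and in (6). Computing each prediction and each update of the log-weights to accuracy $n^{-2}$ adds a factor $1+O(n^{-2})$ to each supermartingale step. If inputs are truncated to $n$ bits, membership in a window changes only with exponentially small probability. The bound therefore also holds in finite precision. ∎

### A.5 Construction of the teachers

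We begin with a standard form of Assouad's argument.

**Lemma A.2.** *Partition the cube into $R$ cells. Let $f_0=\sum_Qf_{Q,\phi_Q}$, where the labels $\phi_Q$ are independent and $f_{Q,\phi}$ is supported in $Q$. Suppose that each label admits a distribution-preserving map $\phi\mapsto\phi'$ with*
$$ch\le\|f_{Q,\phi}-f_{Q,\phi'}\|^2\le Ch,\qquad h\le1/n.$$
*Then every estimator has Bayes risk at least $c'Rh$.*

*Proof.* Replace one label $\phi_Q$ by $\phi_Q'$. The two laws $P,P'$ of the data have bounded Kullback–Leibler divergence. By [24, Lemma 2.6], $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}\ge c$. For every value of the estimator, the two losses on $Q$ add up to at least $ch/2$. Average over the labels and sum over $Q$. ∎

*Parameters.* Let $r=pJ$ and define the constants
$$\varepsilon_0=\frac{\min(\varepsilon,1)}{3\kappa+1},\qquad \nu=\Big\lceil\frac{2(\kappa+2)}{\varepsilon_0}\Big\rceil,\qquad\varepsilon_1=\frac{\varepsilon_0}{2(3r(\nu+1)+rp+3)}.$$
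Put
$$m=\lfloor s^{1/(1+3\varepsilon_0)}\rfloor,\quad k=\lceil m^{\varepsilon_0}\rceil,\quad K=\lfloor m^{\varepsilon_1}\rfloor,\quad\eta=m^{-2\kappa-4},\quad\delta^2=\min(1,m^\kappa/n).$$

Our teachers have the form $\delta F$, where $|F|\le1$ and the parameters of $F$ are bounded by $W=m^{C}$, with $C=C(p,L,\varepsilon)$. This gives the weight bound $n^b$.

If $a$ is small enough, then $\delta\le W^{-L}$. Divide every weight by $W$ and the biases in layer $l$ by $W^l$, and then multiply the output layer by $\delta W^L$. This represents $\delta F$ with all parameters at most 1, and accounts for the claim $b=0$ in both theorems.

*Reading digits.* Rescale the cube to $[0,1]^p$. Let $z(x)\in[m]^r$ list the first $J$ base-$m$ digits of each coordinate, and let $t(x)=\operatorname{frac}(m^Jx_1)$.

Call $y\in[0,1]$ *$\eta$-safe* if $\operatorname{frac}(my)\in[\eta,1-\eta]$. Linear interpolation gives continuous piecewise linear maps $[0,1]\to[0,1]$, with $O(m)$ knots and slopes $O(m/\eta)$, of three kinds:

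- a map equal to $\operatorname{frac}(my)$ at every $\eta$-safe point;
- a map equal to any given $[0,1]$-valued function of $\lfloor my\rfloor$ at every $\eta$-safe point;
- a *flag*, equal to 0 unless $y$ is $\eta$-safe, and equal to 1 if $y$ is $2\eta$-safe.

If $y$ is stored in one layer, each of these maps is an affine function of $O(m)$ neurons in the next layer. One neuron in the layer after that stores the result. Stored values are nonnegative, so they can be copied forward with one connection per layer.

Suppose $J\ge1$, and prescribe $N$ functions with values in $[0,1]$, each depending on a single digit. Repeat the step above $J$ times on the successive fractional parts. Using $O((N+1)m)$ parameters, we obtain versions of the $N$ functions and of $t$, together with flags $\gamma_1,\dots,\gamma_r$. They have the following properties.

- They are affine functions of layer $2J-1$ and take values in $[0,1]$.
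- If every flag is positive, all the computed values are exact.
- Every flag equals 1 outside a fixed set $U$ with $|U|\le4r\eta$.

*Combs.* Let $L$ be even, so that $\kappa=r+1$. Define
$$V(u)=\big[(u-\tfrac14)(\tfrac34-u)\big]_+^{\nu},\qquad\Phi(y,\phi)=\sum_{i\in\mathbb Z}V\Big(\frac{i+\phi}{k}\Big)\big(1-8|ky-i-\phi|\big)_+ .$$
The summands, which we call teeth, have disjoint supports inside $(0,1)$. Hence $0\le\Phi\le1$. As a function of $\phi$, $\Phi$ has period 1 and is 9-Lipschitz.

At least $k/8$ teeth are centered in $[3/8,5/8]$, so $\int\Phi(y,\phi)^2dy\ge c$. If $\phi-\phi'$ has distance at least $1/4$ from $\mathbb Z$, the two combs have disjoint supports up to a null set.

For a table of phases $\phi=(\phi_{z,v})$, indexed by $z\in[m]^r$ and $v\in[m]$, put
$$F_\phi(x)=\sum_{v\in[m]}\Phi\big(mt(x)-v,\ \phi_{z(x),v}\big).$$
Each phase affects only its own cell, which has probability $m^{-\kappa}$. Suppose the phases are independent and uniform on $\mathbb R/\mathbb Z$, or on $q^{-1}\mathbb Z/\mathbb Z$. Apply Lemma A.2 with $h=\delta^2m^{-\kappa}$, shifting a phase by $1/2$ or by $\lfloor q/2\rfloor/q$. Every estimator then satisfies
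$$\mathbb E\|\widehat f-\delta F_\phi\|^2\ge c\delta^2\qquad\text{when }f_0=\delta F_\phi.\tag{7}$$

**Lemma A.3.** *Let $L$ be even. Suppose that $\phi_{z,v}=P_v(\beta(z))$ and $|\phi_{z,v}|\le K^{2r}$, where:*

- *$\beta(z)\in\{0,1\}^N$ with $N\le K^3$, and each bit depends on a single digit;*
- *each $P_v$ is a real polynomial of degree at most $r$, with coefficients bounded by $m$.*

*Then there is a network $F^*_\phi\in\mathcal F(L,s,m^C)$ with $0\le F^*_\phi\le1$ and $|F^*_\phi-F_\phi|\le H$. The function $H$ does not depend on $\phi$, and $\|H\|\le Cm^{-\kappa-2}$.*

*Proof.* Keep only the teeth with $[i-K^{2r},i+K^{2r}]\subset[k/4,3k/4]$. Every other tooth has height at most $(2K^{2r}/k)^\nu\le Cm^{-\kappa-2}$.

For a retained tooth, the height $\alpha=V((i+\phi_{z,v})/k)$ is nonnegative and is given by a polynomial of degree at most $r\nu$ in $\beta$. With $u=k(mt-v)-i-\phi_{z,v}$, the tooth equals
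$$\sigma(8\alpha u+\alpha)-2\sigma(8\alpha u)+\sigma(8\alpha u-\alpha).\tag{8}$$
Each argument in (8) is a linear combination of the features $\beta_I=\prod_{i'\in I}\beta_{i'}$ and $t\beta_I$, where $\#I\le r(\nu+1)$ and $I$ may be empty. The neurons (8) form hidden layer $2J+1=L-1$. If $J=0$, the only features are $1$ and $t$, which are affine in $x$, and the construction is complete.

For $J\ge1$, put $d=\sum_{i=1}^r(1-\gamma_i)$ and $e_I=\sum_{i\in I}(1-\beta_i)$, using the computed values. Let layer $2J$ consist of the neurons
$$\sigma(1-d-e_I),\qquad\sigma(t-d-e_I),$$
and use them in (8) in place of $\beta_I$ and $t\beta_I$.

If $d\ge1$, all these neurons vanish, and so does the output. If $d<1$, every flag is positive and the bits are exact. The two neurons then equal $(1-d)\beta_I$ and $(1-d)t'\beta_I$, where $t'=\sigma(t-d)/(1-d)\in[0,1]$. By homogeneity, the output is $1-d$ times the sum of the retained teeth at $t'$. It therefore lies in $[0,1]$.

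Outside $U$ we have $d=0$ and $t'=t$. Thus we may take $H=Cm^{-\kappa-2}+1_U$.

Layer $2J$ has at most $2(N+1)^{r(\nu+1)}$ neurons, each with $O((N+1)m)$ inputs. The last hidden layer has at most $3km$ neurons. The number of parameters is at most
$$Ckm(N+1)^{r(\nu+1)+1}\le Cm^{1+2\varepsilon_0}\le s,$$
and each parameter is bounded by a fixed power of $m$. ∎

### A.6 Proof of Theorem 5.1

Let $L$ be even. Clip the estimator to $[-\delta,\delta]$, which only reduces its loss against our teachers. For $F$ with values in $[0,1]$, let
$$\mathcal R(F)=\delta^{-2}\,\mathbb E\|\widehat f-\delta F\|^2\le4,$$
where the data are generated from $f_0=\delta F$. Pinsker's inequality gives
$$|\mathcal R(F)-\mathcal R(F')|\le C(1+\delta\sqrt n)\|F-F'\|\le Cm^{\kappa/2}\|F-F'\|.\tag{9}$$

Given a table $\phi$ modulo one, a circuit can simulate the data, run the estimator, and compare it with $\delta F_\phi$ at a fresh point. It can thus accept with probability $\mathcal R(F_\phi)/4$, up to a negligible rounding error. Its size is polynomial in $K$, because $n$ and $m^\kappa$ are. Consequently, two computationally indistinguishable laws for $\phi$ give values of $\mathbb E\mathcal R(F_\phi)$ that differ by $o(1)$.

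Take $q\ge K^{2r}m^{\kappa}$ in Condition 5.1. For $1\le i\le r$ and $z_i\in[m]$, let $S_i(z_i)$ be independent $K\times K$ matrices with independent entries from $\mathcal D_K$. For $0\le i\le r$, define the table
$$\phi^{(i)}_{z,v}=q^{-1}\,w(v,z_1,\dots,z_i)\,S_{i+1}(z_{i+1})\cdots S_r(z_r)\,\mathbf e_1 .$$
Here the row vectors $w(v,z_1,\dots,z_i)\in[q]^K$ are independent and uniform, and $\mathbf e_1$ is the first basis vector. We compare $\phi^{(i)}$ with $\phi^{(i+1)}$ in two steps.

First, add an independent error vector from $\mathcal D_K^K$ to each row vector $w(v,z_1,\dots,z_i)S_{i+1}(z_{i+1})$. Multiplication by one of the remaining matrices increases the maximum norm by a factor of at most $K^2$. Every phase therefore changes by at most $K^{2r}/q\le m^{-\kappa}$. By the Lipschitz property of $\Phi$ and (9), $\mathcal R$ changes by $o(1)$.

Second, the perturbed row vectors, taken modulo $q$, are LWE samples. The matrix $A$ has the $m^{i+1}$ rows $w(v,z_1,\dots,z_i)$. The secrets are the $mK$ columns of the matrices $S_{i+1}(\cdot)$. Applying Condition 5.1 to one secret at a time, we can replace all the perturbed vectors by independent uniform ones, with negligible total advantage. The distinguisher samples the later matrices itself. The resulting table has the law of $\phi^{(i+1)}$ modulo one.

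The entries of $\phi^{(r)}$ are independent and uniform. By (7),
$$\mathbb E\mathcal R(F_{\phi^{(0)}})=\mathbb E\mathcal R(F_{\phi^{(r)}})+o(1)\ge c .$$

Write each entry of each $S_i(z_i)$ as $-K$ plus a binary number. This uses $rK^2\lceil\log_2(2K+1)\rceil\le K^3$ bits, each depending on one digit. The phase $\phi^{(0)}_{z,v}$ is a polynomial of degree at most $r$ in these bits. Its coefficients are at most $(2K^2)^r\le m$, and $|\phi^{(0)}_{z,v}|\le K^{2r}$.

Lemma A.3 therefore applies, and (9) gives $\mathbb E\mathcal R(F^*_{\phi^{(0)}})\ge c$. Some teacher $\delta F^*_{\phi^{(0)}}$ thus has risk at least
$$c\delta^2\ge c'\min(1,s^{\kappa-\varepsilon}/n).$$

For odd $L$, take the teachers of depth $L-1$ with at most $s-1$ parameters. They are nonnegative, so passing the output through one more neuron leaves them unchanged. ∎

### A.7 Proof of Theorem 5.2

Choose $c'$ so that $s^{c'}\le\sqrt K$ for large $n$, and put $D=\lfloor s^{c'}\rfloor$.

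We use the following observation in the setting of Lemma A.2. Fix the design, the noise and the point $x$. Then $(\widehat f(x)-f_0(x))^2$ is a sum of terms, each involving at most $2D+1$ labels. Its expectation is therefore the same for $(2D+1)$-wise independent labels as for independent labels with the same marginals.

**Even $L$.** Since $(m+1)^{2D}<2^K$, we can greedily choose $\beta_0(0),\dots,\beta_0(m-1)\in\{0,1\}^K$ so that any $2D+1$ of them are linearly independent over $\mathbb F_2$, and hence over $\mathbb R$. Tensor products of independent families are independent. Thus any $2D+1$ of the integer vectors $\beta_0(z_1)\otimes\dots\otimes\beta_0(z_r)$ are linearly independent.

Let $w_v$, $v\in[m]$, be independent and uniform on $[0,1]^{K^r}$, and set
$$\phi_{z,v}=\langle w_v,\ \beta_0(z_1)\otimes\dots\otimes\beta_0(z_r)\rangle .$$
An integer matrix of full row rank maps the uniform law on one torus to the uniform law on the other. So these phases are uniform and $(2D+1)$-wise independent modulo one. They also satisfy the hypotheses of Lemma A.3.

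Let $\mathcal G$ be the event $D\delta^2\sum_iH(X_i)^2\le\sigma_0^2$. It depends only on the design, and $P(\mathcal G)\to1$ by Markov's inequality. For independent phases, applying (7) to the estimator clipped to $[-\delta,\delta]$ gives
$$\mathbb E\big[1_{\mathcal G}\|\widehat f-\delta F_\phi\|^2\big]\ge c\delta^2-4\delta^2P(\mathcal G^c)\ge c\delta^2/2,\tag{10}$$
where the data come from $\delta F_\phi$. By the observation above, (10) also holds for our phases.

It remains to pass to data from $\delta F_\phi^*$. On polynomials of degree at most $D$, differentiation in a unit direction has operator norm at most $\sqrt D$ in Gaussian $L_2$, as the Hermite basis shows. Taylor's formula then gives, for such a polynomial $P$ and any $h\in\mathbb R^n$,
$$\mathbb EP(Z+h)^2\le e^{2|h|\sqrt D}\,\mathbb EP(Z)^2 .$$
Let $P(Z)=\widehat f(x)-\delta F_\phi(x)$, computed with responses $\delta F_\phi^*(X_i)+\sigma_0Z_i$, and let $h_i=\delta(F_\phi-F^*_\phi)(X_i)/\sigma_0$. On $\mathcal G$ we have $|h|\sqrt D\le1$. Hence (10) holds, up to a factor $e^{-2}$, for data from $\delta F_\phi^*$. Since $\|F_\phi-F_\phi^*\|\le\|H\|=o(1)$, the average risk over these teachers is at least $c\delta^2$.

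**Odd $L$.** Here $L=2J+1$ and $\kappa=r$. For $1\le i\le K$, let $\ell_i(z)=\sum_{j=1}^ri^{j-1}z_j$. Let $T_1,\dots,T_K$ be independent tables of fair bits, and set
$$\phi_z=(-1)^{\sum_iT_i(\ell_i(z))},\qquad z\in[m]^r .$$
Two distinct points agree under at most $r-1$ of the forms $\ell_i$, and $K>2D(r-1)$. Thus, among any $2D+1$ distinct points, each uses a table entry that none of the others uses. The signs $\phi_z$ are therefore uniform and $(2D+1)$-wise independent.

Use the first $2J-2$ layers to store the first $J-1$ digits of each coordinate, their flags, and the remaining fractional parts $y_1,\dots,y_p$. If $J=1$, this is just the input. Let $\zeta\in\mathbb R^r$ consist of the stored digits and the numbers $my_j-\frac12$.

Put $\omega=1/(4rK^r)$. Take the last $p$ flags to be piecewise linear functions of the $y_j$, with values in $[0,1]$. They equal 1 when $|\operatorname{frac}(my_j)-\frac12|\le\omega/2$, and 0 when this distance is at least $\omega$. If all $r$ flags are positive, then $|\ell_i(\zeta)-\ell_i(z)|\le1/4$ for every $i$.

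Extend $T_i$ to a piecewise linear function with values in $[0,1]$ that is constant within $1/4$ of each integer in the range of $\ell_i$. Then $u=\sum_iT_i(\ell_i(\zeta))$ and all the flags are affine functions of $O(K^{r+1}m)$ neurons in layer $2J-1$. With
$$g(u)=\sum_{i=0}^K(-1)^i\big(1-2r|u-i-\tfrac12|\big)_+,$$
let layer $2J$ and the output compute
$$F=\sum_{I\subset\{1,\dots,r\}}(-1)^{r-\#I}\,g\Big(u+\frac1{2r}\sum_{j\in I}\gamma_j\Big).$$
This takes $O(K)$ neurons in layer $2J$, and $O(K^{r+2}m)\le s$ parameters in total.

If some flag vanishes, the terms cancel in pairs. Otherwise $u$ is the exact integer $\sum_iT_i(\ell_i(z))$, and only $I=\{1,\dots,r\}$ can contribute. In both cases,
$$F(x)=\phi_{z(x)}\Psi(x),\qquad\Psi=\Big(1-\sum_{j=1}^r(1-\gamma_j)\Big)_+ .$$
The function $\Psi$ does not depend on the tables. In each cell, it equals 1 on the central box of relative side $\omega$, because all earlier stages are $2\eta$-safe there. It vanishes outside the central box of relative side $2\omega$.

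Apply the observation on limited independence, and then Lemma A.2 with $\phi'=-\phi$ and $h=\delta^2\omega^pm^{-r}$. The average risk over the teachers $\delta F$ is at least $c\delta^2\omega^p\ge c\delta^2m^{-\varepsilon_0}$.

For both parities, the choice of $\varepsilon_0$ gives $\delta^2m^{-\varepsilon_0}\ge cs^{-\varepsilon}\min(1,s^\kappa/n)$. ∎

### A.8 Proofs of Corollaries 6.1–6.3

For Corollary 6.1, triangulate the cube and cover it as in Appendix A.4 by $O(\log^pn)$ windows. Each function $\chi\cdot(f_0\circ\Gamma_E)$ has fixed compact support and bounded $\alpha$-Hölder norm. It therefore has bounded Sobolev norm of every order $\alpha'<\alpha$. Its squared coefficients with $M>M_0$ sum to at most $CM_0^{-2\alpha'}$.

Take $M_0=n^{1/(2\alpha+p)}$ and a small $\varepsilon'>0$. Among the indices with $M\le M_0$, at most $CM_0^pn^{p\varepsilon'}$ have $l$ within distance $n^{\varepsilon'}$ of $A_\tau^T[-2,2]^p$. By (2), the squares of the other coefficients sum to $O(1/n)$. Thus the right side of (6) is at most
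$$C\big(M_0^pn^{p\varepsilon'-1}\log n+M_0^{-2\alpha'}\big).$$
Lemma 4.3 completes the proof, with $\alpha'$ close to $\alpha$.

Corollary 6.2 follows from Theorem 4.1 with $f=f_0$, and from Theorem 5.1 with $a\le\min(a_0,1/\kappa)$.

For Corollary 6.3, draw $f$ from $\widehat q$ and let $\bar f$ be $f$ clipped to $[-\delta,\delta]$. This is an efficient estimator. By Appendix A.6, there is a teacher with $\|f_0\|_\infty\le\delta$ for which $\int\|\bar f-f_0\|^2\,\widehat q(df)$ has mean at least $c\delta^2$. This variable is at most $4\delta^2$, so it exceeds $c\delta^2/2$ with probability at least $c/8$. Finally, $|\bar f-f_0|\le\min(|f-f_0|,2)$ implies $d^2(P_f,P_0)\ge c\|\bar f-f_0\|^2$. ∎
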